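# A Dichotomy for #QBF on Graph Classes Closed under Topological Minors

Claude

*Autonomous unpublished manuscript*

## Abstract

The #QBF problem asks for the number of winning strategies of a quantified Boolean formula. Chede, Chew, Krishan and Shukla [8] suggest two improvements to their #QBF proof system Q-MICE: splitting the matrix into components, and writing counts as arithmetic circuits. We ask on which primal graphs these ideas give short proofs for every prefix, and whether any other method handles more graphs.

We answer this for every graph class closed under topological minors. There are three obstructions: spiders, combs and triangle chains. If the class omits a member of each family, then branching with unit propagation, decomposition and caching yields a circuit for the count, with a proof, in polynomial time. Otherwise, for infinitely many fixed primes $p$, deciding whether $p$ divides the count is PSPACE-complete, and no proof system with circuit counts has polynomial-size proofs unless NP = PSPACE. Hardness holds even for monotone 2-CNF matrices in which deleting one variable leaves components of at most two variables. The number of quantifier alternations is unrestricted throughout.

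## 1 Introduction

A QBF can have doubly exponentially many winning strategies, so a short proof of the count has to state it succinctly. Chede, Chew, Krishan and Shukla [8] propose arithmetic circuits for this purpose. They also discuss adding the decomposition rule of the solver d4-QBF [7] to their system Q-MICE.

For #SAT, decomposition with caching handles every matrix of bounded treewidth [4]. For #QBF, the prefix dictates the branching order, and a variable that would disconnect the matrix may be quantified last. This raises a question: *which shapes of the matrix guarantee a short proof of the count, whatever the prefix?*

The answer involves three families of graphs.

- The **spider** $\mathrm{Sp}_k$ is a vertex with $k$ pendant paths of two edges.
- The **comb** $\mathrm{Co}_k$ is a path on $k$ vertices, with a pendant path of two edges at each vertex.
- The **triangle chain** $\mathrm{Tr}_k$ is a path $a_1b_1\dots a_kb_k$, with a new vertex adjacent to $a_i$ and $b_i$ for each $i$.

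Our main result is a dichotomy for classes of primal graphs closed under topological minors, which include all minor-closed classes (Theorem 15). If the class omits a member of each family, a decomposition-based system, Q-DEC, has polynomial-size proofs that can be found in polynomial time. Otherwise the count is PSPACE-hard to compute even modulo a suitable fixed prime. So, unless NP = PSPACE, Q-DEC has short proofs on every such class on which any proof system with circuit counts has them.

The boundary lies inside the class of forests. Caterpillars are easy. On the other hand, the matrices

$$\bigwedge_{j\le N}(x\lor z_j)\ \land\ \bigwedge_{j\le N'}(z_j\lor t_j),\qquad N'\le N, \tag{1}$$

are already hard, with all their variables existential (Theorem 14). The entire instance is encoded in the prefix, whose universal variables occur in no clause.

**Related work:** Ladner [13] determined the complexity of unrestricted #QBF. The closest hardness result is due to Atserias and Oliva [3]. They prove that truth is PSPACE-complete at some constant pathwidth, so counting is hard there too. We start from their theorem. However, hardness of truth cannot account for (1), since truth is easy for 2-CNFs [2] and for forests [11].

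Truth is also tractable for bounded vertex cover number [14], and for bounded treewidth with bounded alternation [9]. The caching argument for vertex cover in [11] is a precursor of our Lemma 7. Other algorithms use widths that depend on the prefix, including one for general sum-product expressions [1]. We know of no earlier classification of graph classes for counting strategies.

The algorithm we analyse is not new. Components, free variables and caching are the ingredients of d4-QBF [7]. Our contribution is to bound its cache and to prove hardness on all remaining classes. The reductions draw on the ideas of arithmetizing quantifiers [15] and of computing with a constant number of algebraic registers [5].

## 2 Preliminaries

A QBF is $\Phi=Q_1x_1\dots Q_nx_n.\phi$, where $\phi$ is a set of non-tautological clauses. A variable is **idle** if it occurs in no clause. A strategy assigns to each existential variable a Boolean function of the universal variables to its left. It is winning if it satisfies $\phi$ under every universal assignment. We write $\#\Phi$ for the number of winning strategies.

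As in [8], $\#\Phi$ is obtained from the assignment tree by adding at existential nodes and multiplying at universal nodes. In particular, prepending an idle universal variable squares the count. For a formula with free variables, the same rule defines a **value** as a function of those variables.

**Example 1.** The QBF $\forall u\exists x\exists y\exists z.\,(x\leftrightarrow u)\land(y\lor z)$ has $3\cdot3=9$ winning strategies.

The **primal graph** has the variables as vertices, and two are adjacent if they share a clause. The **components** of a CNF are the classes of its non-empty clauses under the transitive closure of sharing a variable.

A graph $H$ is a **topological minor** of $G$ if a subdivision of $H$ is a subgraph of $G$. We call $G$ **$k$-free** if none of $\mathrm{Sp}_k,\mathrm{Co}_k,\mathrm{Tr}_k$ is a topological minor of $G$. For example, caterpillars (paths with pendant vertices) are 3-free, and graphs with a vertex cover of size less than $k$ are $k$-free.

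A **proof system with circuit counts** is a polynomial-time verifier of triples $(\Phi,\Gamma,\pi)$, where $\Gamma$ is a circuit over $0,1,+,-,\times$. It accepts only if $\Gamma$ evaluates to $\#\Phi$. It is **polynomially bounded** on a class of QBFs if each $\Phi$ in the class has an accepted triple of size polynomial in $|\Phi|$.

Our lower bounds use two published theorems.

- **(AO)** There is a constant $\omega_0$ such that truth of QBFs whose CNF matrix has primal pathwidth at most $\omega_0$ is PSPACE-complete [3].
- **(HB)** There are infinitely many primes modulo which at least one of $2,3,5$ is a primitive root [12].

## 3 A Decomposition-based #QBF Proof System: Q-DEC

Fix $\Phi$ and put $U_i=\{x_{i+1},\dots,x_n\}$. Let $\chi$ be a CNF over $U_i$, and let $E\subseteq U_i$ be a set of existential variables containing those of $\chi$. We write $N_i(\chi,E)$ for the count of $\chi$ under the prefix restricted to $E$ and *all* universal variables of $U_i$. We omit $E$ when it is exactly the set of existential variables of $\chi$. Let $d_i(x)$ be the number of universal variables of $U_i$ to the left of $x$.

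**Lemma 2 (Decomposition rule).** *Run unit propagation on $\chi$. If it meets the empty clause or a unit clause on a universal variable, then $N_i(\chi,E)=0$. Otherwise, let $\chi_1,\dots,\chi_r$ be the remaining components, and let $E_0$ consist of the variables of $E$ that are unassigned and lie in no component. Then*

$$N_i(\chi,E)=\prod_{x\in E_0}2^{2^{d_i(x)}}\cdot\prod_{j=1}^r N_i(\chi_j).$$

*Proof.* The universal player can falsify a universal unit clause. An existential unit clause forces one constant Skolem function. After propagation, the components constrain disjoint sets of Skolem functions, and the functions for $E_0$ are unconstrained. ∎

Every component has to keep the universal variables of the others. In Example 1 the components contribute $1$ and $9$, whereas disjoint prefixes would give $1$ and $3$. The product rule discussed in [8] must be read with this convention.

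Now let $\psi$ be a CNF over $U_i$, let $x=x_{i+1}$, and let $E$ be the set of existential variables of $\psi$ other than $x$. The **branching rule** is

$$N_i(\psi)=\begin{cases}
N_{i+1}(\psi|_{x=0},E)\cdot N_{i+1}(\psi|_{x=1},E)&\text{if $x$ is universal},\\
N_{i+1}(\psi|_{x=0},E)+N_{i+1}(\psi|_{x=1},E)&\text{if $x$ is existential and occurs in $\psi$},\\
N_{i+1}(\psi,E)&\text{otherwise}.
\end{cases}$$

**Definition 3 (Q-DEC).** A proof is a sequence of claims $(i,\psi,g)$, where $g$ is a gate of a shared circuit and stands for $N_i(\psi)$. The gate is built by applying the branching rule, expanding its right-hand side by Lemma 2, and taking the gates for the resulting components from earlier claims. The output gate is built by applying Lemma 2 to $\phi$, with $i=0$ and $E$ the set of all existential variables.

**Theorem 4.** *Q-DEC is a sound and complete proof system with circuit counts.*

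*Proof.* Both rules are identities. Each step is checked syntactically, and $2^{2^d}$ takes $d$ squarings. For completeness, apply the rules recursively from $\phi$. The recursion ends because $i$ increases. ∎

The **canonical proof** is produced by this recursion when every pair $(i,\psi)$ is cached. It is found in time polynomial in $|\Phi|$ and the number of its claims.

## 4 Upper Bounds

We first show that a connected set in a $k$-free graph meets the rest of the graph in a simple way.

**Lemma 5.** *For every $k\ge3$ there is an $h$ with the following property. If $G$ is $k$-free and $C$ is a connected set of vertices, then there are sets $X\subseteq V(G)\setminus C$ and $Z\subseteq C$, each of size at most $h$, such that:*

- **(G-1)** *every edge of $G-C$ with an endpoint adjacent to $C$ meets $X$;*
- **(G-2)** *every triangle $tab$ with $a,b\in C$ and $t\notin C$ has $t\in X$ or $a,b\in Z$.*

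*Proof.* Call the edges described in (G-1) *attached* to $C$, and put $m=k^k$. We use the usual star–comb argument (see [10]) to show that no connected set has $m$ disjoint attached edges.

Suppose $v_jv_j'$, $j\le m$, are such edges, with $v_j$ adjacent to $C$. Take a spanning tree of $G[C]$, connect each $v_j$ to it by one edge, and add the edges $v_jv'_j$. Repeatedly delete leaves that lie in $C$. The resulting tree has $m$ leaves, each adjacent to a vertex of degree two.

Root the tree at a leaf. If all degrees were less than $k$, and every root-to-leaf path had fewer than $k$ vertices of degree at least three, there would be at most $1+(k-2)^{k-1}<m$ leaves. So there is a vertex of degree at least $k$, or a path through $k$ vertices of degree at least three. No neighbour of such a vertex is a leaf. We obtain $\mathrm{Sp}_k$ in the first case and a subdivision of $\mathrm{Co}_k$ in the second, a contradiction.

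Put into $X$ the endpoints of a maximal set of disjoint attached edges. These are fewer than $2m$ vertices, and (G-1) holds.

For (G-2), form a bipartite graph between the vertices outside $C$ and the edges of $G[C]$, joining $t$ to $ab$ when $tab$ is a triangle. Let $r=2km$, and suppose this graph has a matching of size $r^2$. Call the matched edges of $G[C]$ *marked*, and their partners *apexes*.

A graph whose largest forest has $f$ edges has at most $f^2$ edges. Hence some $r$ marked edges form a forest. Extend it to a spanning tree of $G[C]$, and repeatedly delete leaves whose edge is unmarked. In the remaining tree $H$, pair each leaf with the apex of its edge. These pairs are disjoint edges attached to the connected set of inner vertices of $H$. So $H$ has fewer than $m$ leaves and is a union of fewer than $m$ paths. One of these paths contains $2k$ marked edges. Taking every second one with its apex gives a subdivision of $\mathrm{Tr}_k$, a contradiction.

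By Kőnig's theorem, the bipartite graph has a vertex cover of size less than $r^2$. Add the vertices of $G$ in this cover to $X$, and let $Z$ consist of the endpoints of the edges in it. Then $h=2m+2r^2$ suffices. ∎

**Definition 6.** A partial assignment $\alpha$ is *$i$-justified* if every variable of $U_i$ that it assigns has a *reason*: a clause of $\phi$ that contains the variable and whose other literals are all falsified by $\alpha$. An *$i$-component* is a component of $\phi|_\alpha$, for some $i$-justified $\alpha$, that has no unit clause and uses only variables of $U_i$.

In every claim $(i,\psi,g)$ of the canonical proof, $\psi$ is an $i$-component. This holds after the initial propagation. It is preserved because each later step assigns only variables of the current component, and all of them except $x_{i+1}$ are assigned by propagation.

**Lemma 7.** *If the primal graph is $k$-free, with $h$ as in Lemma 5, then for each $i$ there are at most $n(3n+1)^h(n+1)^h2^{3^h}$ distinct $i$-components.*

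*Proof.* Let $\psi$ be an $i$-component, with assignment $\alpha$ and variable set $C$. Take $X$ and $Z$ from Lemma 5. Record:

- one variable $c\in C$;
- the set $X$, and the restriction $\beta$ of $\alpha$ to $X$, which may be partial;
- the set $Z$, and the set $\psi_Z$ of clauses of $\psi$ whose variables all lie in $Z$.

The stated bound counts the possible records. We show that the record determines $\psi$.

Let $F$ be the set of variables on which $\phi|_\beta$ has a unit clause. Then $F\cap C=\emptyset$, since such a clause on a variable of $C$ would belong to $\psi$. Let $\phi'$ consist of $\psi_Z$ and all clauses of $\phi|_\beta$ whose variables lie in $U_i\setminus(X\cup F)$. The record determines $\phi'$. We claim that $\psi$ is the component of $\phi'$ containing $c$.

*Every clause of $\psi$ is in $\phi'$.* Let $L=K|_\alpha\in\psi$, with $K\in\phi$. If all variables of $K$ outside $C$ lie in $X$, then $L=K|_\beta$ and $L\in\phi'$. Otherwise $K$ has a variable $t\notin C\cup X$. The clause $L$ has at least two variables, and any two of them form a triangle with $t$. By (G-2), $L\in\psi_Z$.

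*Every clause of $\phi'$ that meets $C$ is in $\psi$.* This is clear for $\psi_Z$. So let $L=K|_\beta$ meet $C$ and have all its variables in $U_i\setminus(X\cup F)$. Suppose that $L$ has a variable $v\notin C$. By (G-1), all neighbours of $v$ outside $C$ lie in $X$.

If $\alpha$ assigns $v$, consider its reason. The other variables of that clause are assigned, so they lie outside $C$ and hence in $X$. Then $v\in F$, a contradiction.

If $\alpha$ does not assign $v$, note that the other variables of $L$ are neighbours of $v$ outside $X$, so they lie in $C$. Then $L$ is a clause of $\phi|_\alpha$ that connects $v$ to $C$, again a contradiction.

Thus all variables of $L$ lie in $C$, and $L=K|_\alpha\in\psi$. ∎

Summing over $i$ bounds the number of claims in the canonical proof, which gives the following.

**Theorem 8.** *For every fixed $k\ge3$, a Q-DEC proof for a QBF with a $k$-free primal graph can be found in polynomial time. In particular, so can a circuit over $0,1,+,\times$ for its count.*

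## 5 Lower Bounds

Fix an odd prime $p$. We build formulas from the inside out, and regard a ratio of two values as a register holding an element of $\mathbb F_p$. Every operation introduces fresh variables. Both of our registers can apply the maps

$$q_c(w)=w^2+cw,\qquad c\in\mathbb F_p^*.$$

We will see that these maps suffice to run an automaton with a bounded number of states.

### 5.1 Separating and merging states

**Lemma 9.** *Let $\emptyset\ne R\subseteq\mathbb F_p^*$ and $p>(3|R|+1)^2$.*

*(a) Let $\theta_e(w)$ be $w+e$, or let it be $2^{-e}w$. For some $c\ne0$, the map $(w,e)\mapsto\theta_e(q_c(w))$ is an injection of $R\times\{0,1,2\}$ into $\mathbb F_p^*$.*

*(b) For every partition of $R$ there is a composition $g$ of at most $2|R|$ maps $q_c$, $c\neq0$, such that $g(R)\subseteq\mathbb F_p^*$ and the fibres of $g$ on $R$ are the blocks of the partition.*

*Proof.* (a) Regard $\theta_e(q_c(w))$ as an affine function of $c$. Its slope and intercept are $(w,\,w^2+e)$ or $(2^{-e}w,\,2^{-e}w^2)$. In both cases the slope is non-zero, and the pair determines $(w,e)$. Together with the zero function we have $3|R|+1$ distinct affine functions. Any two agree at no more than one point, so some $c\ne0$ separates them all.

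(b) It suffices to merge two given points $a,b\in R$ using two maps, while merging no other pair of $R_0=R\cup\{0\}$. Since every $q_c$ fixes $0$, the image of $R$ then avoids $0$, and we can repeat.

Distinct points $x,y$ satisfy $q_c(x)=q_c(y)$ exactly when $x+y=-c$. For a two-element set $\{x,y\}\subseteq R_0$, consider

$$\sigma_{xy}(c)=q_c(x)+q_c(y)=(x^2+y^2)+c(x+y).$$

Since $p$ is odd, this affine function determines $\{x,y\}$ and is not identically zero. Choose $c\ne0$ such that $q_c$ is injective on $R_0$, and $\sigma=\sigma_{ab}(c)$ differs from $0$ and from every other $\sigma_{xy}(c)$. These conditions exclude at most $1+|R|(|R|+1)<p$ values. Then $q_{-\sigma}\circ q_c$ merges exactly $a$ and $b$. ∎

### 5.2 A register on a path

A **path register** is a formula with a distinguished free variable $s$, its *head*. Let $A$ and $B$ be its values at $s=1$ and $s=0$. We keep $A\not\equiv0\pmod p$ and call $w=B/A\in\mathbb F_p$ the *content*. There are three operations.

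- **(P-1)** Prepend $\exists s$, and add the clause $(\neg s'\lor s)$ with a new head $s'$. Then $(A,B)$ becomes $(A,B+A)$, so $w\mapsto w+1$.
- **(P-2)** Do the same, and also add $(s'\lor\neg s\lor t)$ with $t$ free. Then $(A,B)$ becomes $(A,B+tA)$, so $w\mapsto w+t$.
- **(P-3)** Prepend an idle universal variable. Then $(A,B)$ becomes $(A^2,B^2)$, so $w\mapsto w^2$.

We can therefore add any constant and apply $q_c(w)=(w+c/2)^2-c^2/4$. To *close* the register, prepend $\exists s$ and add $(\neg s)$. The resulting value is $B\equiv Aw$.

We first use this register to turn truth into divisibility.

**Lemma 10.** *Let $\omega=\omega_0+1$. For every odd prime $p$, deciding whether $p\mid\#\Phi$ is PSPACE-hard for QBFs of pathwidth at most $\omega$ whose universal variables are all idle.*

*Proof.* Take an instance $Q_1v_1\dots Q_nv_n.\psi$ from (AO). Start with the register $\bigwedge_{K\in\psi}(K\lor s)$, and treat $v_n,\dots,v_1$ in turn. We maintain that, just before $v_i$ is treated, $A$ is a non-zero constant and

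$$w=\gamma\cdot[\,Q_{i+1}v_{i+1}\dots Q_nv_n.\psi\,]$$

for a known $\gamma\ne0$. Here the brackets denote the truth value. Initially $A=\gamma=1$.

To treat $v_i$, prepend $\exists v_i$. This doubles $A$. The content becomes $0$, $\gamma/2$ or $\gamma$, according to whether zero, one or two values of $v_i$ make the subformula true.

- If $Q_i=\forall$, apply $q_{-\gamma/2}$. The three contents become $0,\ 0,\ \gamma^2/2$.
- If $Q_i=\exists$, apply $q_{-3\gamma/2}$. They become $0,\ -\gamma^2/2,\ -\gamma^2/2$.

This restores the invariant. At the end, add $-\gamma$ and close the register. The count is divisible by $p$ exactly when the input is true.

The new primal graph arises from the old one by adding the first head, a path starting at that head, and isolated vertices. Its pathwidth is at most $\omega$. ∎

For the rest of this section, let $\Phi=Q.\psi$ be an instance produced by Lemma 10. Compute a path decomposition of width at most $\omega$, which takes polynomial time [6]. Name the existential variables $v_1,\dots,v_n$ in order of first appearance in it. This order is unrelated to the order in $Q$.

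An automaton can evaluate $\psi$ while reading $v_1,\dots,v_n$. Its state records the values of those variables already read that have an unread neighbour. It enters an absorbing state $\bot$ when a clause is falsified. Each layer has at most $M=2^{\omega+1}+1$ states, including $\bot$. The last layer consists of $\bot$ and one accepting state.

Assume from now on that $p>p_0:=(18M+1)^2$, so that Lemma 9 applies to sets of size up to $6M$. A *coding* of a layer is an injection of its states into $\mathbb F_p^*$.

**Claim 11.** *If every leaf value in the assignment tree of a prefix with $d$ universal variables is multiplied by $\gamma$, then the root value is multiplied by $\gamma^{2^d}$.*

*Proof.* A sum preserves a common factor, and a product squares it. ∎

**Theorem 12.** *For every prime $p>p_0$, deciding whether $p$ divides the count is PSPACE-hard for QBFs whose primal graph is a topological minor of a triangle chain.*

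*Proof.* Start a new path register with the empty matrix. Then $w=1$, and $A=1$ throughout. Code the initial state by $1$ and $\bot$ by $2$.

Suppose that the content codes the state before $v_i$ is read. Apply the map $q_c$ that Lemma 9(a) gives for the set of codes, and then (P-2) with $t=v_i$. The content is non-zero and determines both the state and $v_i$. By Lemma 9(b), we can merge exactly those pairs that have the same successor state. This gives a coding of the next layer, in which states without a predecessor receive arbitrary unused codes. Finally apply (P-1) $p$ times, which leaves the content unchanged. As $p$ and $M$ are fixed, each layer takes a constant number of operations, which we find by exhaustive search.

After the last layer, subtract the code of $\bot$ and close the register. The resulting formula $\Psi$ has free variables $v_1,\dots,v_n$. Its value is $\gamma[\psi]$ modulo $p$, for a constant $\gamma\ne0$. By Claim 11,

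$$\#(Q.\Psi)\equiv\gamma^{2^d}\,\#\Phi\pmod p,$$

where $d$ is the number of universal variables in $Q$.

The heads form a path, and each $v_i$ forms a triangle with one edge of this path. The padding by (P-1) makes these edges pairwise disjoint. All other vertices are isolated. Such a graph is a topological minor of a sufficiently long triangle chain. ∎

### 5.3 A register on a spider

A **spider register** is a formula whose innermost variable $x$ is existential. Let $B$ be its value, and let $A$ be its value after the unit clause $(x)$ is added. The *content* is now $w=B/A-1$. We start with $\forall u\exists x.\top$, which has $A=1$, $B=4$ and $w=3$. There are four operations.

- **(S-1)** Prepend $\exists z$ and add $(x\lor z)$. The choice $z=0$ forces $x$. So $(A,B)$ becomes $(2A,B+A)$, and $w\mapsto w/2$.
- **(S-2)** Do the same, and also add $(z\lor t)$ with $t$ free. For $t=1$ this is (S-1). For $t=0$ it forces $z=1$ and changes nothing. So $A\mapsto2^tA$ and $w\mapsto2^{-t}w$.
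- **(S-3)** Proceed as in (S-2), but quantify $t$ existentially, either directly after $z$ or directly after the outermost universal variable. The choice $z=0$ forces $x$ and $t$. The choice $z=1$ leaves $W=2$ or $W=4$ Skolem functions for $t$, respectively. So $(A,B)$ becomes $((W+1)A,\ WB+A)$, and $w\mapsto\frac{W}{W+1}w$.
- **(S-4)** Prepend an idle universal variable. Then $(A,B)$ becomes $(A^2,B^2)$, and $w\mapsto w^2+2w$.

Since $p>5$, all four keep $A$ non-zero modulo $p$. Call a prime $p>p_0$ **good** if $2,3,5$ generate $\mathbb F_p^*$. By (HB), there are infinitely many good primes.

**Lemma 13.** *If $p$ is good, a spider register can multiply its content by any non-zero constant. It can also apply any $q_c$, $c\ne0$, using (S-4) exactly once.*

*Proof.* The multipliers $1/2$, $2/3$ and $4/5$ generate the finite group $\mathbb F_p^*$, so every element is a product of them. To apply $q_c$, multiply by $2/c$, apply (S-4), and multiply by $c^2/4$. ∎

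One difficulty remains. Reading a variable with (S-2) also changes $A$, which would give the two values of that variable different weights. We balance the weights by reading three variables in place of one.

**Theorem 14.** *For every good prime $p$, deciding whether $p$ divides the count is PSPACE-hard for QBFs with a matrix of the form (1) and only idle universal variables. It is also PSPACE-hard for QBFs whose primal graph is a subgraph of a comb.*

*Proof.* Represent $v_i$ by a triple $(a_i,b_i,b_i')$, where $(1,0,0)$ means $v_i=1$ and $(0,1,1)$ means $v_i=0$. Call these two triples *valid*. Let every other triple send the automaton to $\bot$. The successor state then depends only on the current state, on $a_i$, and on $b_i+b'_i$.

Code the initial state by $3$ and $\bot$ by $1$. To read the $i$-th triple, do the following.

1. Apply the map $q_c$ that Lemma 9(a) gives for the set of codes. Then apply (S-2) with $t=a_i$.
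2. Apply the map $q_{c'}$ that Lemma 9(a) gives for the at most $2M$ resulting contents. Then apply (S-2) with $t=b_i$, and again with $t=b_i'$.
3. The content is now one of at most $6M$ non-zero elements, and it determines the state, $a_i$ and $b_i+b_i'$. Use Lemma 9(b) to merge the contents with the same successor state.

As before, this gives a coding of the next layer. After the last layer, multiply by a constant so that the code of $\bot$ becomes $-1$. Call the resulting formula $\Psi$. Its value is $B\equiv A(1+w)$.

If some triple is invalid or $\psi$ is false, then $w=-1$ and the value is $0$ modulo $p$. Otherwise $w$ is the code of the accepting state, so $1+w$ is a non-zero constant.

It remains to examine $A$. Every operation other than (S-2) squares $A$ or multiplies it by a constant. Exactly one squaring lies between the reading of $a_i$ and the readings of $b_i$ and $b_i'$. Hence steps 1 and 2 send $A$ to

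$$\kappa_i\,A^4\,2^{\,2a_i+b_i+b_i'}$$

for a non-zero constant $\kappa_i$. The last exponent equals $2$ for both valid triples. By induction, the final $A$ is the same for all inputs whose triples are all valid.

So, modulo $p$, the value of $\Psi$ is $\gamma[\psi]$ on valid inputs and $0$ on all others, for a constant $\gamma\neq0$. Let $Q'$ arise from $Q$ by replacing each $\exists v_i$ with $\exists a_i\exists b_i\exists b_i'$. A subtree below an invalid triple has value $0$ modulo $p$. Claim 11 therefore gives

$$\#(Q'.\Psi)\equiv\gamma^{2^d}\,\#\Phi\pmod p.$$

Each variable $t$ occurs in only one clause, so the matrix has the form (1).

For combs, replace $x$ in the clause $(x\lor z_j)$ by a copy $x^{(j)}$. Quantify all copies existentially and innermost, and add $x^{(j)}\leftrightarrow x^{(j+1)}$ for $j<N$. The count is unchanged, and the primal graph is a subgraph of a comb. ∎

Idle variables are only a convenience here. For an idle $u$, we may add an innermost existential variable $e$ with $e\leftrightarrow u$. This preserves the count and turns an isolated vertex into an isolated edge, which all three graph families accommodate.

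We can now combine the upper and lower bounds.

**Theorem 15.** *Let $\mathcal G$ be a graph class closed under topological minors, and consider the QBFs with arbitrary prefix and primal graph in $\mathcal G$.*

1. *If $\mathcal G$ omits some spider, some comb and some triangle chain, then a circuit for $\#\Phi$ and a Q-DEC proof can be computed in polynomial time. Hence so can $\#\Phi$ modulo any positive integer given in binary.*
2. *Otherwise, for infinitely many primes $p$, deciding whether $p\mid\#\Phi$ is PSPACE-complete under polynomial-time many-one reductions. No proof system with circuit counts is then polynomially bounded on these QBFs, unless NP = PSPACE.*

*Proof.* Each of the three families increases under the subgraph relation. So in the first case there is a $k\ge3$ such that all graphs in $\mathcal G$ are $k$-free, and Theorem 8 applies.

In the second case, $\mathcal G$ contains one whole family with all its topological minors. Theorem 12 or 14 gives hardness for every good prime. Membership in PSPACE follows by evaluating the assignment tree depth-first modulo $p$. A polynomially bounded proof system would put the problem in NP: guess a circuit and a proof, verify them, and evaluate the circuit modulo $p$. ∎

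## 6 Discussion and Future Work

On classes closed under topological minors, the two extensions suggested in [8], used at every branching step with unit propagation and caching, are enough. Unless NP = PSPACE, no further inference rule gives polynomial-size proofs on an additional class. For minor-closed classes, spiders and triangle chains are the only obstructions, because a comb contracts to a spider.

Three questions remain open.

- The exponent in Theorem 8 depends on $k$. Can a circuit for the count be found in fixed-parameter time?
- Our reductions use large primes and unboundedly many alternations. Where does the boundary lie modulo $2$, or for a fixed number of quantifier blocks?
- What is the corresponding classification for incidence graphs?

## References

[1] M. Abo Khamis, H. Q. Ngo, A. Rudra. FAQ: Questions asked frequently. PODS 2016.

[2] B. Aspvall, M. F. Plass, R. E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Inf. Process. Lett.* 8, 1979.

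[3] A. Atserias, S. Oliva. Bounded-width QBF is PSPACE-complete. *J. Comput. Syst. Sci.* 80(7), 2014.

[4] F. Bacchus, S. Dalmao, T. Pitassi. Algorithms and complexity results for #SAT and Bayesian inference. FOCS 2003.

[5] M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21, 1992.

[6] H. L. Bodlaender, T. Kloks. Efficient and constructive algorithms for the pathwidth and treewidth of graphs. *J. Algorithms* 21, 1996.

[7] F. Capelli, J.-M. Lagniez, A. Plank, M. Seidl. A top-down tree model counter for quantified Boolean formulas. IJCAI 2024.

[8] S. Chede, L. Chew, V. Krishan, A. Shukla. On proof systems for #QBF. SAT 2026. arXiv:2606.02143.

[9] H. Chen. Quantified constraint satisfaction and bounded treewidth. ECAI 2004.

[10] R. Diestel. *Graph Theory*, 5th edition. Springer, 2017.

[11] J. K. Fichte, R. Ganian, M. Hecher, F. Slivovsky, S. Ordyniak. Structure-aware lower bounds and broadening the horizon of tractability for QBF. LICS 2023.

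[12] D. R. Heath-Brown. Artin's conjecture for primitive roots. *Quart. J. Math. Oxford* 37, 1986.

[13] R. E. Ladner. Polynomial space counting problems. *SIAM J. Comput.* 18, 1989.

[14] M. Lampis, V. Mitsou. Treewidth with a quantifier alternation revisited. IPEC 2017.

[15] A. Shamir. IP = PSPACE. *J. ACM* 39, 1992.
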